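# A Smoothness Threshold for Thompson Sampling in Infinite-Dimensional Function Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimization of a linear functional of an unknown operator over an arbitrary compact subset of a Sobolev ball of smoothness $s$. Under a Matérn prior, learning the objective on this ball takes superpolynomially many queries, and the maximum information gain is at least $T/\operatorname{polylog}T$. We show that Thompson sampling nevertheless has Bayesian regret $\widetilde O(T^{1/2+1/(2s+1)})$ when the prior has smoothness $\nu>2+2/(2s-1)$. The bound does not depend on the size of the search space or on the output resolution, and its exponent is optimal. It also covers infinitely wide Fourier neural operators of any depth with ELU, GELU or squared ReLU activations. For $\nu<2$, however large $s$ is, we construct a search space on which every algorithm has regret at least $T/\operatorname{polylog}T$. This includes the single-layer ReLU neural operator. For sufficiently smooth inputs, tractability therefore changes at $\nu=2$.

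## 1 Introduction

Many design problems ask for the best input function to an expensive simulator, such as a permeability field or an initial condition. Neural operators [2] are natural surrogates for these simulators. Oliveira et al. [1] combined them with Thompson sampling (TS) to solve

$$a^*\in\operatorname*{argmax}_{a\in\mathcal S} f(G_*(a)),$$

where $G_*$ is an unknown operator and $f$ is a known functional. For finite $\mathcal S$ and linear $f$, they bound the regret of exact TS through the maximum information gain, which they control using $|\mathcal S|$.

This leaves open whether optimization over a whole function space is statistically feasible. There is reason for doubt, since learning a finitely smooth operator generally takes superpolynomially many samples [3]. We show that the same obstacle occurs under every Matérn prior, where it prevents information-gain bounds from giving a polynomial rate.

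We prove that optimization can be far easier than learning, depending on the smoothness $\nu$ of the prior.

- **Above two**, for sufficiently smooth inputs, unmodified TS has the optimal polynomial regret rate, uniformly over search spaces (Theorem 1 and Proposition 3).
- **Below two**, there are search spaces of arbitrarily smooth inputs on which no algorithm has a polynomial rate (Theorem 2).

The Matérn 5/2 and 3/2 kernels fall on opposite sides of this threshold. So do the ELU and ReLU activations.

## 2 Related work

**Bayesian optimization with functionals and operators.** Vien et al. [4] introduced Gaussian process (GP) optimization over functions. Shilton et al. [5] obtained guarantees under a finite effective dimension, and Sartor et al. [6] give a recent algorithm and overview. Wang and Jones [7] analyze structured outputs in a frequentist setting. Infinite-width limits of neural operators are derived in [1] for one hidden layer and in [8] for any depth. We know of no earlier polynomial regret rate for a finitely smooth prior on an infinite-dimensional Sobolev ball.

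**Regret bounds beyond the maximum information gain.** Classical analyses [9, 10] depend on the information gain of the whole domain. Scarlett [11] and Iwazaki [12] improved on this by exploiting the concentration of queries near the maximizer. The closest result to Theorem 1 is by Takeno and Iwazaki [13], who prove $\widetilde O(\sqrt T)$ high-probability regret for TS with $\nu>2$ on a finite-dimensional cube. Their constants depend on the dimension and on the gap and curvature of the sample path. We borrow localization from these works and the use of chaining from [14]. Our bound holds in expectation, in infinite dimension, and without any regularity of the search space. Theorem 2 shows that a smoothness condition is necessary in this setting.

**Near-maximizers of Gaussian processes.** Nondegenerate GPs have an almost surely unique maximizer [15]. Ding et al. [16] control near-maximal sets by mixing a process with an independent copy. We combine such mixing with Johnson–Lindenstrauss projection and Minty's parametrization of monotone maps [17] to obtain a dimension-free covering bound. Our hard search space uses a lattice argument of Rogers [18].

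## 3 Preliminaries

**Problem formulation.** Let $\mathcal A=L^2(\mathbb T^d)$, with norm $|\cdot|$ and real Fourier basis $(e_j)_{j\ge1}$ ordered by frequency. For $s>1/2$, the set

$$\mathcal B_s=\Big\{a\in\mathcal A:\ \sum_j j^{2s}\langle a,e_j\rangle^2\le1\Big\}$$

is a Sobolev ball of order $sd$. The search space $\mathcal S$ is any nonempty compact subset of $\mathcal B_s$, such as a finite set or the whole ball.

The operator $G_*$ is a centered GP. A query $a_t\in\mathcal S$ returns $y_t=HG_*(a_t)+\xi_t\in\mathbb R^m$, where $H$ is linear and the $\xi_t\sim\mathcal N(0,\lambda I)$ are independent, with $\lambda>0$. As in [1], $f=\tilde f\circ H$ with $\tilde f$ linear. We normalize $\|\tilde f\|\le1$. The objective $g=f\circ G_*$ is then a scalar GP. We write its kernel as $k(a,a')=\langle\phi(a),\phi(a')\rangle$ for a Hilbert-valued feature map $\phi$.

The Bayesian cumulative regret is

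$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{\mathcal S}g-g(a_t).$$

The maximum information gain $\gamma_T$ is the largest value of $\frac12\log\det(I+\lambda^{-1}K)$ over kernel matrices $K$ of $T$ points in $\mathcal S$.

**Thompson sampling.** At round $t$, TS draws a fresh sample $g_t$ from the posterior of $g$ and queries $a_t\in\operatorname{argmax}_{\mathcal S}g_t$, with measurable tie-breaking. This is the exact version of neural operator Thompson sampling analyzed in [1].

**Operator priors.** In our examples, $H$ evaluates the output at $m$ locations including $z=0$, and $f(u)=u(0)$. Write $\tau_za=a(\cdot+z)$, and consider the translation-equivariant model

$$G_*(a)(z)=h(\tau_za),\qquad h\sim\mathcal{GP}(0,k).\tag{1}$$

Here $g=h$, and each query gives $m$ noisy evaluations of $h$. The case $m=1$ is ordinary functional Bayesian optimization. The *Matérn-$\nu$ prior* takes

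$$k(a,a')=\int e^{-p|a-a'|^2/2}\,\mu(dp),\qquad \mu(dp)=\frac{\nu^\nu}{\Gamma(\nu)}p^{-\nu-1}e^{-\nu/p}\,dp.\tag{2}$$

**Neural operators.** For an activation $\alpha$ and a vector $v$ in a Hilbert space, let $\Phi_\alpha(v)=\alpha(W_0+W(v))$, viewed as a square-integrable random variable. Here $W$ is an isonormal process and $W_0$ is an independent standard normal bias. Define

$$\phi_1(a)(z)=\Phi_\alpha(\tau_za),\qquad \phi_{l+1}(a)(z)=\Phi_\alpha\big(\phi_l(a)(z)\oplus(A_l\phi_l(a))(z)\big).\tag{3}$$

Each $A_l$ is a bounded linear map between spaces of continuous Hilbert-valued functions. For a Fourier layer, $(A_lu)(z)$ lists the retained Fourier coefficients of $\tau_zu$.

The *depth-$L$ neural operator prior* has covariance $\langle\phi_L(a)(z),\phi_L(a')(z')\rangle$. This is the conjugate-kernel recursion [1, 8] in feature form. Its first layer is a convolution that retains every mode, so the prior depends on infinitely many input coordinates. For $L=1$ it has the form (1).

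Throughout, $c,C>0$ may depend on $s$, $\lambda$ and the kernel $k$, but not on $\mathcal S$, $m$ or $T$.

## 4 Theoretical results

We first define the smoothness of a prior and show that learning is hard. We then give the two sides of the threshold. All proofs are in Appendix B.

### 4.1 Smoothness of operator priors

**Assumption 1 (smoothness $\nu>2$).** Let $q=\lceil\nu\rceil-1$. There are $j$-linear maps $D_j(a)$, for $0\le j\le q$, of norm at most $C$, such that for all $a,a'$ in the unit ball of $\mathcal A$,

$$\Big\|\phi(a')-\sum_{j=0}^qD_j(a)[a'-a]^j\Big\|\le C|a'-a|^\nu,\qquad \|\phi(a')-\phi(a)\|\ge c|a'-a|.$$

The first condition implies that $\phi$ is bounded and Lipschitz, so $g$ has continuous paths on $\mathcal B_s$. The second says that the prior ignores no input direction.

**Proposition 1.** *The Matérn-$\nu$ prior satisfies Assumption 1 with every exponent in $(2,\nu)$. The neural operator prior of any depth satisfies it with exponent $5/2$, provided that $\alpha'$ is Lipschitz, $\alpha''$ is piecewise Lipschitz with finitely many pieces, and $\inf_{x\ge1}\alpha'(x)>0$. These conditions hold for ELU, GELU and squared ReLU.*

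Smoothness does not make the objective learnable.

**Proposition 2.** *Under the Matérn-$\nu$ prior with any $\nu>0$ and $\mathcal S=\mathcal B_s$, we have $\gamma_T\ge T(\log T)^{-C}$ for all large $T$. Moreover, after any $T$ queries, the posterior variance of $g$ is at least $(\log mT)^{-C}$ at some point of $\mathcal B_s$.*

### 4.2 Bayesian cumulative regret bounds

**Theorem 1.** *Suppose that Assumption 1 holds with $\nu>2+\frac{2}{2s-1}$. Then, for every compact $\mathcal S\subseteq\mathcal B_s$, every $m$ and every $T\ge2$, Thompson sampling satisfies*

$$R_T\le C\,T^{\frac12+\frac1{2s+1}}(\log T)^C.$$

For Matérn 5/2 and the neural operators of Proposition 1, the condition reads $s>5/2$.

By Theorem 1, a uniformly chosen past query is $\varepsilon$-optimal in expectation after $\widetilde O(\varepsilon^{-(4s+2)/(2s-1)})$ rounds. By Proposition 2, reducing the Matérn posterior variance uniformly to $\varepsilon$ takes $\exp(\varepsilon^{-c})$ evaluations.

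The exponent in Theorem 1 cannot be improved at fixed output resolution.

**Proposition 3.** *In model (1) under Assumption 1, for every $T$ and $m$ there is a finite $\mathcal S\subset\mathcal B_s$ on which every algorithm satisfies*

$$R_T\ge c\,m^{-\frac{2s-1}{4s+2}}\,T^{\frac12+\frac1{2s+1}}.$$

The main step towards Theorem 1 is Lemma 1. For any continuous centered GP, it covers the $\varepsilon$-optimal points by $N$ balls of radius $\sqrt\varepsilon$, with $\mathbb E\sqrt N$ bounded independently of $\varepsilon$ and of the dimension. On each ball, the objective is a polynomial of moderate effective dimension plus a remainder of standard deviation $O(\varepsilon^{\nu/2})$. The remainder is small compared with $\varepsilon$ exactly when $\nu>2$.

### 4.3 Hardness below smoothness two

**Theorem 2.** *Consider either the Matérn-$\nu$ prior with $0<\nu<2$ or the single-layer ReLU neural operator prior. For every $s>1/2$, there is a compact $\mathcal S\subset\mathcal B_s$ such that every algorithm satisfies*

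$$R_T\ge\frac{c\,T}{(\log mT)^C}\qquad\text{for all }m\ge1,\ T\ge2.$$

The algorithm may know the prior and use unlimited computation. The same set works for all horizons. Its elements have prescribed amplitudes on pairs of Fourier coordinates, with phases restricted to lattices. The proof shows that the maximizer gains substantially from a component of the prior with a very short lengthscale, while no algorithm can find the large values of that component.

## 5 Conclusion

Thompson sampling can optimize over an infinite-dimensional function space with polynomially many queries, even when the objective cannot be learned with that budget. For smooth inputs, the threshold for a guarantee that is uniform over search spaces is $\nu=2$.

**Discussion.** The maximum information gain is nearly linear on both sides of the threshold, so it does not determine Bayesian tractability here. The choice of activation also matters. At one hidden layer, replacing ReLU by ELU changes the worst-case average regret from logarithmic to polynomial decay.

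**Limitations and future work.** The window $2\le\nu\le2+2/(2s-1)$, which shrinks to a point as $s\to\infty$, remains open. Theorem 2 uses a constructed search space, and we do not know whether the full ball is hard for $\nu<2$. As in the regret analysis of [1], we assume a well-specified infinite-width prior, exact sampling and a linear functional. For neural operators, we verified Assumption 1 only for point evaluation. Finally, our bounds count queries rather than computation, and their constants may be large.

# Appendix

Appendix A states the standard facts we use. Appendix B proves three auxiliary lemmas, then the two theorems, and lastly the propositions.

## A Additional background

Let $X$ be a separable centered GP. Its *canonical distance* is $\|X_a-X_{a'}\|_{L^2}$. Let $N(\varepsilon)$ be the covering number in this distance, and let $\sigma^2=\sup_a\operatorname{Var}X_a$. The following facts can be found in [19–21].

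- **Dudley's bound.** $\mathbb E\sup X\le C\int_0^{2\sigma}\sqrt{\log N(\varepsilon)}\,d\varepsilon$. The same integral up to $\delta$ bounds the expected largest increment over pairs at distance at most $\delta$.
- **Gaussian concentration.** $\mathbb P(\sup X>\mathbb E\sup X+\sigma x)\le e^{-x^2/2}$. Consequently, $\mathbb Ee^{c\sup|X|^2}\le2$ for some $c$ depending only on an upper bound for $\mathbb E\sup|X|$.
- **Sudakov's bound.** If $M$ points are $\delta$-separated, then $\mathbb E\sup X\ge c\delta\sqrt{\log M}$.
- **Chi-square tails.** $\mathbb P(\chi_n^2\le n/2)\le e^{-n/16}$.
- **Entropy of $\mathcal B_s$.** The ball is covered by $\exp(Cr^{-1/s})$ norm balls of radius $r$. By volume comparison in $\operatorname{span}(e_1,\dots,e_n)$, it contains $2^n$ points of norm at most $n^{-s}$ that are $n^{-s}/2$-separated.

Under adaptive queries, the posterior is given by the usual GP formulas at the realized query points. The standardized one-step prediction errors are independent standard normals.

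## B Theoretical analysis

### B.1 Auxiliary results

**Lemma 1 (near-maximizers).** *Let $g$ be a centered GP with continuous paths on a compact metric space. For $0<\varepsilon\le1$, let $N_\varepsilon$ be the largest number of points of $\{g\ge\max g-\varepsilon\}$ with pairwise canonical distances at least $\sqrt\varepsilon$. For every integer $M\ge2$,*

$$\mathbb P(N_\varepsilon\ge M)\le M^{-1}\exp\big(C(\log M)^{5/6}\big).$$

*In particular, $\mathbb E\sqrt{N_\varepsilon}\le C$. The constants depend only on an upper bound for $\mathbb E\sup|g|$.*

*Proof.* Set $n=\lceil64\log M\rceil$ and $\delta=\sqrt{\varepsilon n}/4$. Take independent copies $g_0,\dots,g_n$ of $g$, and write $\mathbf g=(g_1,\dots,g_n)$. For $x\in\mathbb R^n$, define

$$\psi(x)=\max_a\{g_0(a)+\langle x,\mathbf g(a)\rangle\},\qquad E(x)=\{\mathbf g(a):g_0(a)+\langle x,\mathbf g(a)\rangle\ge\psi(x)-2\varepsilon\}.$$

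Draw $x$ independently and uniformly from the unit ball $\mathbb B\subset\mathbb R^n$, and put

$$V=\frac{\operatorname{vol}(E(x)+\delta\mathbb B)}{\operatorname{vol}(\delta\mathbb B)}.$$

We bound $\mathbb EV$ from both sides.

*Lower bound.* Given $x$, the process $g^x=(g_0+\langle x,\mathbf g\rangle)/\sqrt{1+|x|^2}$ is a copy of $g$. It is independent of the projection of $\mathbf g$ onto $x^\perp$, which consists of $n-1$ independent copies.

Condition on $(x,g^x)$, and suppose that $g^x$ has $M$ separated $\varepsilon$-maximizers. Their images under $\mathbf g$ belong to $E(x)$. Each squared distance between two images stochastically dominates $\varepsilon\chi^2_{n-1}$. Since $\binom M2e^{-(n-1)/16}\le1/2$, all these distances exceed $2\delta$ with probability at least $1/2$. In that case $V\ge M$. Therefore

$$M\,\mathbb P(N_\varepsilon\ge M)\le2\,\mathbb EV.\tag{4}$$

*Upper bound.* Now fix $(g_0,\mathbf g)$ and let $\theta=n^{2/3}$. Consider the compact set

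$$\Omega=\{(x,y):x\in\mathbb B,\ y\in\theta x+E(x)+\delta\mathbb B\}.$$

For each $y$, let $x_y$ minimize the strongly convex function $\psi(x)+\theta|x|^2/2-\langle y,x\rangle$ on $\mathbb R^n$. Then $y-\theta x_y$ is a subgradient of $\psi$ at $x_y$.

If $(x,y)\in\Omega$, write $y=\theta x+v+e$ with $v\in E(x)$ and $|e|\le\delta$. We have

$$\psi(x_y)\ge\psi(x)+\langle v,x_y-x\rangle-2\varepsilon,\qquad \psi(x)\ge\psi(x_y)+\langle y-\theta x_y,x-x_y\rangle.$$

Adding these gives $\theta|x-x_y|^2\le\delta|x-x_y|+2\varepsilon$, and hence

$$|x-x_y|\le\delta/\theta+\sqrt{2\varepsilon/\theta}.$$

Also $|y|\le\theta+K+\delta$, where $K=\sup|\mathbf g|$. Computing $\operatorname{vol}\Omega$ in both orders yields

$$\mathbb E_xV\le\Big(1+\frac{K+\delta}\theta\Big)^n\Big(1+\frac{\sqrt{2\varepsilon\theta}}\delta\Big)^n\le\exp\big(n^{1/3}K+6n^{5/6}\big).$$

Finally, $n^{1/3}K\le cn^{-1/6}\sum_{i=1}^n\sup|g_i|^2+n^{5/6}/(4c)$. By Gaussian concentration and Jensen's inequality, $\mathbb E\exp(cn^{-1/6}\sup|g_i|^2)\le2^{n^{-1/6}}$. Independence gives $\mathbb EV\le\exp(Cn^{5/6})$, and (4) proves the tail bound. The moment bound follows from $\mathbb E\sqrt{N_\varepsilon}\le1+\sum_{M\ge2}M^{-1/2}\,\mathbb P(N_\varepsilon\ge M)$. ∎

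Assumption 1 is in force from here to the end of Appendix B.2.

**Lemma 2 (local dimension).** *For $a\in\mathcal B_s$, $r>0$ and $n\ge2$, the set $\{\phi(a'):a'\in\mathcal B_s,\ |a'-a|\le r\}$ lies within distance $C(r^\nu+n^{-s}\log^qn)$ of a subspace of dimension at most $Cn\log^qn$.*

*Proof.* We truncate the Taylor polynomial to a hyperbolic cross. Write $a'-a=\sum_{i\ge0}u_i$, where $u_i$ uses the coordinates with indices in $[2^i,2^{i+1})$. Then $|u_i|\le2\cdot2^{-is}$.

Expand the polynomial into terms $D_j(a)[u_{i_1},\dots,u_{i_j}]$. At most $C(l+1)^q$ terms have $i_1+\dots+i_j=l$. Each has norm at most $C2^{-ls}$ and lies in a subspace of dimension at most $2^l$ that does not depend on $a'$. Keeping the terms with $l\le\log_2n$ and summing the norms of the others proves the claim. ∎

Let $\sigma_t(a)$ be the posterior standard deviation of $g(a)$ before round $t$, and set $w_t=\sigma_t(a_t)$.

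**Lemma 3 (posterior variances).** *The following hold for every query sequence. If the features $\phi(a_t)$, $t\in I$, lie within distance $e$ of a $D$-dimensional subspace, then*

$$\sum_{t\in I}w_t^2\le C\big(D\log(1+|I|)+|I|e^2\big).\tag{5}$$

*Moreover, for $0<\sigma\le1$,*

$$\#\{t\le T:w_t>\sigma\}\le\exp(C\sigma^{-1/s}).\tag{6}$$

*Proof.* The scalar $\tilde f(y_i)$ equals $g(a_i)$ plus noise of variance at most $\lambda$. Thus $w_t^2$ is at most the posterior variance given only scalar observations of noise variance $\lambda$ at the earlier rounds of $I$. These variances are bounded, so the log-determinant identity of [9] gives

$$\sum_{t\in I}w_t^2\le C\log\det(\mathrm{Id}+K_I/\lambda),$$

where $K_I$ is the kernel matrix of these queries.

Projecting the features onto the subspace and its complement gives $K_I=K'+K''$, with both matrices positive semidefinite. Here $K'$ has rank at most $D$ and trace at most $C|I|$, while $\operatorname{Tr}K''\le|I|e^2$. By concavity, the log-determinant is at most $\log\det(\mathrm{Id}+K'/\lambda)+\operatorname{Tr}K''/\lambda$. This proves (5).

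For (6), take $I=\{t\le T:w_t>\sigma\}$ and the span of the features of a $c\sigma$-net of $\mathcal B_s$. Then $D\le\exp(C\sigma^{-1/s})$. For small $c$, (5) gives $|I|\sigma^2/2\le CD\sqrt{|I|}$, which implies (6). ∎

Since Lemma 3 is deterministic, we may choose $I$ and the subspace depending on $g$.

### B.2 Regret bound

*Proof of Theorem 1.* We may assume that $T$ is large. Put $\beta=1-1/(2s)$. The hypothesis says that $\nu\beta/2=1+\delta$ for some $\delta>0$.

*Step 1: reduction to posterior variances.* Let $X_t$ be the sample $g_t$ minus the posterior mean. Given the past, $g$ and $g_t$ are independent and identically distributed. Hence $\mathbb E\Delta_t=\mathbb EX_t(a_t)$.

Condition on the past. The canonical distance of $X_t$ is at most that of the prior, hence at most $C|a-a'|$. On the shell $U_j=\{2^{-j-1}<\sigma_t\le2^{-j}\}$, Dudley's bound gives $\mathbb E\sup_{U_j}X_t\le C2^{-j\beta}$. Gaussian concentration then gives

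$$\mathbb E\Big(\sup_{U_j}X_t-C2^{-j\beta}-2^{-j}\sqrt{2\log T}\Big)_+\le C2^{-j}/T.$$

The function $\sigma_t$ is bounded, and $X_t$ vanishes wherever $\sigma_t$ does. Summing over the nonempty shells, we obtain

$$\mathbb E\Delta_t\le C\,\mathbb E\big[w_t^\beta+w_t\sqrt{\log T}\big]+C/T.$$

By (6), for a suitable $C_1$, at most $T^{1/4}$ rounds have $w_t>(C_1/\log T)^s$. In all other rounds, $w_t\sqrt{\log T}\le\sqrt{C_1}\,w_t^\beta$. Therefore

$$R_T\le C_0\,\mathbb E\sum_{t\le T}w_t^\beta+CT^{1/4}\sqrt{\log T}.\tag{7}$$

*Step 2: localization.* Fix a small constant $\varepsilon_0\le1$, to be chosen below. Let $\varepsilon_j=2^{-j}\varepsilon_0$ and $J=\lceil\log_2T\rceil$, and define

$$I_j=\{t:\varepsilon_{j+1}<\Delta_t\le\varepsilon_j\}\quad(0\le j<J),\qquad I_J=\{t:\Delta_t\le\varepsilon_J\}.$$

Let $N_j=N_{\varepsilon_j}$ be as in Lemma 1, for $g$ on $\mathcal S$. Since $\mathbb E\sup_{\mathcal B_s}|g|<\infty$, we have $\mathbb E\sqrt{N_j}\le C$ uniformly in $\mathcal S$ and $j$.

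A maximal separated set is a net. By the lower Lipschitz bound in Assumption 1, the queries in $I_j$ therefore lie in $N_j$ norm balls of radius $C\sqrt{\varepsilon_j}$. Apply Lemma 2 to each ball with $n=\lceil T^{1/(2s+1)}\rceil$, and apply (5) to the sum of the resulting subspaces. As $Tn^{-2s}\le n$, we get

$$\sum_{t\in I_j}w_t^2\le CN_j\,n(\log T)^C+C|I_j|\varepsilon_j^\nu.$$

Hölder's inequality and the subadditivity of $x^{\beta/2}$ give

$$\sum_{t\in I_j}w_t^\beta\le C\sqrt{N_j}\;T^{1-\beta/2}n^{\beta/2}(\log T)^C+C_2|I_j|\varepsilon_j^{1+\delta},\tag{8}$$

where $C_2$ does not depend on $\varepsilon_0$.

*Step 3: absorbing the remainder.* By construction,

$$\sum_j|I_j|\varepsilon_j^{1+\delta}\le2\varepsilon_0^\delta\sum_t\Delta_t+1.$$

Choose $\varepsilon_0$ such that $2C_0C_2\varepsilon_0^\delta\le1/4$. Among the rounds with $\Delta_t>\varepsilon_0$, all but a constant number satisfy $C_0w_t^\beta\le\Delta_t/4$, by (6). The exceptional rounds contribute a constant. Substituting (8) into (7) now yields

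$$R_T\le\tfrac12R_T+CT^{1-\beta/2}n^{\beta/2}(\log T)^C.$$

Since $R_T$ is finite and $T^{1-\beta/2}n^{\beta/2}\le CT^{1/2+1/(2s+1)}$, the theorem follows. ∎

### B.3 Lower bound for rough priors

We may increase $s$, so assume $s\ge2/\nu$. For ReLU, set $\nu=3/2$.

**Decomposition of the kernel.** On a sphere $\{|a|=\rho_0\}$ with $\rho_0\le1$, both kernels have the form

$$k(a,a')=\int\kappa(|a-a'|)^p\,\mu(dp),\qquad \mu([P,\infty))\asymp P^{-\nu}\quad(P\ge1),\tag{9}$$

where $\mu$ is a finite measure.

For Matérn, this is (2) with $\kappa(\ell)=e^{-\ell^2/2}$. For ReLU, take $\kappa(\ell)=1-\ell^2/(2+2\rho_0^2)$, which is the correlation of the preactivations. The measure $\mu$ then puts mass $(1+\rho_0^2)b_p$ at each integer $p\ge0$, where $b_p$ is the squared normalized Hermite coefficient of ReLU. These satisfy $b_p\asymp p^{-5/2}$ for even $p\ge2$ and vanish for odd $p\ge3$ [22].

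In both cases, each $\kappa^p$ is a positive-semidefinite kernel, and

$$0\le\kappa(\ell)^p\le e^{-p\ell^2/4},\qquad 1-\kappa(\ell)^p\le p\ell^2/2.\tag{10}$$

Splitting the range of $p$ splits $h$ into independent GPs.

**Lemma 4 (lattices with many short vectors).** *If $0<12r<2\pi\rho$, there is a lattice $\Lambda\supseteq2\pi\rho\mathbb Z^n$, of index at most $(2\pi\rho\sqrt n/r)^n$, whose nonzero vectors have length at least $r$. It can be chosen so that $V=\{v\in\Lambda:|v|\le6r\}$ has at least $2^n$ elements. These are distinct modulo $2\pi\rho\mathbb Z^n$.*

*Proof.* Any such lattice with minimum distance at least $r$ obeys the index bound, by packing cubes of side $r/\sqrt n$. Choose one of maximal index. Let $\varrho$ be its covering radius, and let $y$ be at distance $\varrho$ from $\Lambda$.

Some $u\in\Lambda/2$ is within $\varrho/2$ of $y$, so $u$ is at distance at least $\varrho/2$ from $\Lambda$. If $\varrho\ge2r$, the lattice $\Lambda\cup(\Lambda+u)$ would contradict maximality. Hence the balls of radius $2r$ centered at $V$ cover the ball of radius $4r$, and $|V|\ge2^n$. Distinctness follows from $12r<2\pi\rho$. ∎

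**The search space.** Choose integers $M$, $B$ and $n_1$ sufficiently large, in that order, and set

$$n_{k+1}=n_k^B,\qquad \rho_k=n_k^{-s-1},\qquad r_k=n_k^{-M}.$$

Let $\Lambda_k$ and $V_k$ be given by Lemma 4 for $(n_k,\rho_k,r_k)$. For $\theta\in\mathbb R^{n_k}$, let $x_k(\theta)\in\mathcal A$ have the entries

$$\big(\rho_k\cos(\theta_j/\rho_k),\ \rho_k\sin(\theta_j/\rho_k)\big)_{j\le n_k}$$

in coordinates $2n_k+1,\dots,4n_k$, and zeros elsewhere. Define

$$\mathcal S=\Big\{\sum_{k\ge1}x_k(\theta^k):\ \theta^k\in\Lambda_k\Big\}.$$

Block $k$ contributes at most $4^{2s}/n_k$ to the squared Sobolev norm. Thus $\mathcal S$ is a compact subset of $\mathcal B_s$. All its elements and their translates lie on one sphere of radius $\rho_0\le1$.

Let $\mathcal S_k\subset\mathcal S$ consist of the points with $\theta^l=0$ for all $l>k$. Fix $k$, and drop it from $n,\rho,r,V$. A chord is at least $2/\pi$ times as long as its shorter arc, so distinct points of $\mathcal S_k$ are more than $r/2$ apart. Also $\log|\mathcal S_k|\le Cn\log n$.

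Set

$$b=\frac{2-\nu}{32}<\frac1{16},\qquad P_0=\frac{n^{-1/8}}{r^2},\qquad P_1=\frac{n^b}{r^2}.$$

Write $h=h_0+\zeta$, where $\zeta$ is the component with $p\ge P_1$. Its variance is

$$\eta^2\asymp r^{2\nu}n^{-b\nu}.$$

By (10), its correlation at distance at least $r/4$ is at most $\vartheta=e^{-n^b/64}$.

**Lemma 5 (gain from the fine component).** *If $n_1$ is large enough, then*

$$\mathbb E\max_{\mathcal S_k}h-\mathbb E\max_{\mathcal S_k}h_0\ge n^b\eta.$$

*Proof.* Let $h_u=h_0+\sqrt u\,\zeta$ and $F(u)=\mathbb E\max_{\mathcal S_k}h_u$. The function $F$ is continuous and nondecreasing. Suppose, for a contradiction, that $F(1)-F(0)<n^b\eta$.

*Step 1: the maximizer is insensitive to perturbations.* For $u>0$, the vector $(h_u(a))_{a\in\mathcal S_k}$ is nondegenerate, because the Gram matrix of $\kappa^p$ tends to the identity as $p\to\infty$. Let $a_u$ be its maximizer.

The function $z\mapsto\mathbb E\max_a(h_u(a)+z_a)$ is smooth. Its partial derivative in $z_a$ is the probability that $a$ is the maximizer. Its Hessian $\mathsf H$ at zero therefore has nonpositive off-diagonal entries and zero row sums. With $\chi=\operatorname{Tr}\mathsf H$, this gives $\sum_{a,a'}|\mathsf H_{aa'}|=2\chi$.

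For any centered field $Z$ that is jointly Gaussian with $h_u$, Gaussian integration by parts gives

$$\mathbb EZ(a_u)=\sum_{a,a'}\mathsf H_{aa'}\operatorname{Cov}(Z(a),h_u(a')).\tag{11}$$

In particular,

$$F'(u)=\frac{\mathbb E\zeta(a_u)}{2\sqrt u}=\frac12\sum_{a\ne a'}|\mathsf H_{aa'}|\big(\eta^2-\operatorname{Cov}(\zeta(a),\zeta(a'))\big)\ge\frac{\chi\eta^2}4.$$

By the mean value theorem, we can fix $u\in(0,1/2)$ for which

$$\chi\le8n^b/\eta.\tag{12}$$

*Step 2: its neighbors are nearly optimal.* Let $a\boxplus v$ be the point obtained from $a$ by adding $v$ to $\theta^k$. Define

$$(\mathsf AZ)(a)=Z(a)-\frac1{|V|}\sum_{v\in V}Z(a\boxplus v).$$

We claim that

$$\mathbb E(\mathsf Ah_u)(a_u)=o(\eta\sqrt n).\tag{13}$$

Split $h_u=h^{\rm lo}+h^{\rm hi}$ into its components with $p<P_0$ and $p\ge P_0$. The variance of $h^{\rm hi}$ is at most $CP_0^{-\nu}\le C\eta^2n^{1/4+2b}$. The covariance of $\mathsf Ah^{\rm hi}(a)$ and $h_u(a')$ is at most twice this in absolute value. By (11) and (12),

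$$\mathbb E(\mathsf Ah^{\rm hi})(a_u)\le C\eta\,n^{1/4+3b}=o(\eta\sqrt n).$$

For $h^{\rm lo}$, note that $V=-V$, so $\mathsf A$ is half an average of second differences. Along the curve $t\mapsto a\boxplus tv$, the kernel $\kappa^p$ is stationary with covariance $\kappa(\ell(t))^p$, where

$$\ell(t)^2=\sum_j2\rho^2\Big(1-\cos\frac{tv_j}\rho\Big)=t^2|v|^2-\frac{t^4}{12\rho^2}\sum_jv_j^4+O(t^6).$$

We have $\kappa(\ell)^p=1-c_1\ell^2+c_2\ell^4+O(\ell^6)$ with $0\le c_1\le p/2$ and $0\le c_2\le p^2/8$. The fourth derivative of the covariance at zero is therefore at most $|v|^4(p/\rho^2+3p^2)$. This derivative bounds the variance of the second difference, by the spectral representation and the inequality $(2-2\cos\omega)^2\le\omega^4$.

Since $\nu<2$, (9) gives $\int_{p<P_0}p^2\,d\mu\le CP_0^{2-\nu}$. Cauchy–Schwarz then gives $\int_{p<P_0}p\,d\mu\le CP_0^{1-\nu/2}$. Take $M$ large enough that $\rho^{-2}\le P_0^{1-\nu/2}$. It follows that

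$$\operatorname{Var}(\mathsf Ah^{\rm lo}(a))\le Cr^4P_0^{2-\nu}=Cr^{2\nu}n^{-4b}\le C\eta^2n^{-2b}.$$

Hence $\mathbb E\max_{\mathcal S_k}\mathsf Ah^{\rm lo}\le C\eta n^{-b}\sqrt{n\log n}=o(\eta\sqrt n)$, which proves (13).

*Step 3: the remaining noise produces a large gain.* The gaps $h_u(a_u)-h_u(a_u\boxplus v)$ are nonnegative, and their average is $(\mathsf Ah_u)(a_u)$. Thus at least $2^{n-1}$ distinct neighbors have a gap of at most twice that average.

In distribution, $h=h_u+\sqrt{1-u}\,\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Condition on $h_u$ and apply Sudakov's bound to $\zeta'$ on these neighbors. This gives

$$F(1)-F(u)\ge c\eta\sqrt n-2\,\mathbb E(\mathsf Ah_u)(a_u).$$

By (13), the right side exceeds $n^b\eta$ for large $n$, a contradiction. ∎

**Lemma 6 (searching the fine component).** *Suppose an algorithm makes $Q\le1/\vartheta$ adaptive noisy evaluations of $h$ anywhere on the sphere, and then selects $\hat a\in\mathcal S_k$. If $n_1$ is large enough, then $\mathbb E\zeta(\hat a)\le n^b\eta/2$.*

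*Proof.* Reveal $h_0$ to the algorithm, so that it observes noisy values of $\zeta$. Call the evaluation points $u_1,\dots,u_Q$, and put $u_{Q+1}=\hat a$. Say that step $i$ *discovers* $a\in\mathcal S_k$ if it is the first step with $|u_i-a|\le r/4$. Each step discovers at most one point, and $\hat a$ is discovered at some step.

Suppose step $i$ discovers $a$. The posterior mean of $\zeta(a)$ before this step is $\mathbf k^\top(K+\lambda I)^{-1}\mathbf y$, in the usual notation for the earlier observations of $\zeta$. Every entry of $\mathbf k$ lies in $[0,\eta^2\vartheta]$. The form $\mathbf y^\top(K+\lambda I)^{-1}\mathbf y$ is the sum of the squared standardized prediction errors so far. It is therefore bounded, for all $i$ at once, by a single variable $Y\sim\chi_Q^2$. By Cauchy–Schwarz, the posterior mean is at most $\eta^2\vartheta\sqrt{QY/\lambda}$.

Let $Z_i$ be $\zeta(a)$ minus this mean, with $Z_i=0$ if step $i$ discovers nothing. Given the past and $u_i$, it is a centered Gaussian of variance at most $\eta^2$. The sub-Gaussian maximal inequality yields

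$$\mathbb E\zeta(\hat a)\le\eta\sqrt{2\log(Q+1)}+Q\vartheta\eta^2/\sqrt\lambda\le C\eta\,n^{b/2},$$

which is at most $n^b\eta/2$ for large $n$. ∎

*Proof of Theorem 2.* Let $\Pi_k:\mathcal S\to\mathcal S_k$ set the phases of all later blocks to zero. Then $|a-\Pi_ka|\le n_k^{-B}$.

By (9) and (10), the squared canonical distance of $h$ at norm distance $\ell$ is at most $2\int(p\ell^2)^{\nu/2}d\mu\le C\ell^\nu$. Since $s\ge2/\nu$, the canonical entropy of $\mathcal S$ at radius $\varepsilon\le1$ is at most $C/\varepsilon$. Dudley's bound gives

$$\mathbb E\sup_{a\in\mathcal S}|h(a)-h(\Pi_ka)|\le Cn_k^{-B\nu/4}\le\eta,$$

where the last step uses $\eta\ge cn_k^{-M\nu-1}$ and a large $B$.

Given $m$ and $T$, choose the first $k$ with $n_k^b\ge64\log(mT)$. Then $n_k\le C(\log mT)^{B/b}$. For each $t\le T$, the point $\Pi_ka_t$ is selected after at most $mT\le1/\vartheta$ evaluations of $h$ on the sphere. Lemma 6 gives

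$$\mathbb Eh(a_t)\le\mathbb E\max_{\mathcal S_k}h_0+n_k^b\eta/2+\eta.$$

Together with Lemma 5 and $\mathcal S_k\subset\mathcal S$, this implies

$$\mathbb E\Delta_t\ge(n_k^b/2-1)\,\eta\ge c(\log mT)^{-C}.$$

Summing over $t$ completes the proof. ∎

### B.4 Remaining propositions

*Proof of Proposition 1.* For the Matérn prior, take $\phi(a)=\exp(i\sqrt p\,W(a))$, where $p\sim\mu$ is independent of the isonormal process $W$. We use the real part of the $L^2$ inner product.

Fix $\nu'\in(2,\nu)$ and $q=\lceil\nu'\rceil-1$. The order-$q$ Taylor remainder of $e^{ix}$ is at most $C\min(|x|^q,|x|^{q+1})\le C|x|^{\nu'}$. Since $\int p^{\nu'}d\mu<\infty$, the expansion of $\phi$ has bounded coefficients and a remainder of norm at most $C|a'-a|^{\nu'}$. For $\ell=|a'-a|\le2$, we also have

$$\|\phi(a')-\phi(a)\|^2\ge2\mu([1,\infty))(1-e^{-\ell^2/2})\ge c\ell^2.$$

For neural operators, first consider $\Phi_\alpha$ at points $v,v'$ of a bounded set. Put $X=W_0+W(v)$ and $Y=W(v'-v)$, and let $t_j$ be the breakpoints of $\alpha''$. Then

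$$\Big|\alpha(X+Y)-\alpha(X)-\alpha'(X)Y-\tfrac12\alpha''(X)Y^2\Big|\le C|Y|^3+CY^2\sum_j\mathbf 1\{|X-t_j|\le|Y|\}.$$

Given $W$, each event on the right has probability at most $|Y|$, because of the bias $W_0$. The remainder therefore has $L^2$ norm at most $C|v'-v|^{5/2}$. The coefficients are bounded multilinear maps. They are continuous in $v$, since $\alpha'$ is Lipschitz and $\alpha''$ is bounded and almost everywhere continuous.

Consequently, $u\mapsto\Phi_\alpha\circ u$ has the same type of expansion in the supremum norm, on bounded sets of continuous functions. Such expansions are preserved by composition, since terms of degree three or more can be absorbed into the remainder. Applying this to (3) gives the required expansion of $\phi(a)=\phi_L(a)(0)$.

For the lower bound, let $E=\{|W(v)|,|W(v')|\le K\}$. For a large constant $K$, Cauchy–Schwarz gives $\mathbb E[Y^2\mathbf 1_E]\ge|v'-v|^2/2$. On $E\cap\{W_0\ge K+1\}$, both preactivations are at least $1$, so their activations differ by at least $c|Y|$. By the independence of $W_0$,

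$$\|\Phi_\alpha(v')-\Phi_\alpha(v)\|\ge c|v'-v|.$$

The input to layer $l+1$ at $z=0$ contains $\phi_l(a)(0)$ as a direct summand. Induction over the layers finishes the proof. ∎

*Proof of Proposition 2.* Let $Q=mT$, $n=\lceil\log_2(Q+1)\rceil$ and $r=n^{-s}/4$. Choose $Q+1$ points of $\mathcal B_s$ that are $2r$-separated. Let $\zeta$ be the component of (2) with $p\ge4r^{-2}\log Q$. Its variance is $\eta^2\ge(\log Q)^{-C}$, and its correlation at distance at least $r$ is at most $Q^{-2}$.

By diagonal dominance, the kernel matrix of any $T$ of these points dominates $\eta^2I/2$. Hence $\gamma_T\ge\frac T2\log(1+\eta^2/(2\lambda))$. Taking $m=1$ proves the first claim.

One of the $Q+1$ points is at distance at least $r$ from all $Q$ evaluation points. Even if $h-\zeta$ is revealed, its posterior variance is at least $\eta^2-Q\eta^4Q^{-4}/\lambda\ge\eta^2/2$. This proves the second claim. ∎

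*Proof of Proposition 3.* Let $\rho=n^{-s}$, and let $\mathcal S\subset\mathcal B_s$ consist of $2^n$ points of norm at most $\rho$ that are $\rho/2$-separated. Sudakov's bound gives $\mathbb E\max_{\mathcal S}h\ge c\rho\sqrt n$.

Write $h(a)=W(\phi(a))$ with $W$ isonormal, and reveal $h(0)$ to the algorithm. Let $\tilde\phi(a)$ be the projection of $\phi(a)$ onto $\phi(0)^\perp$. For $|a|\le\rho$, we have $\|\tilde\phi(a)\|\le C\rho$. The known part $h(a)-W(\tilde\phi(a))$ differs from $h(0)$ by at most $C\rho|Z|$, for a single standard normal $Z$.

The posterior mean of the unknown part has the form $\langle\theta,\tilde\phi(a)\rangle$, where $\theta$ is a Hilbert-valued martingale started at zero. All evaluation points have norm at most $\rho$. By the GP update formula, each evaluation contributes an increment to $\theta$ with second moment at most $C\rho^2/\lambda$. Thus $\mathbb E\|\theta\|^2\le CmT\rho^2$ at every round, and

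$$\mathbb Eh(a_t)\le C\rho\big(1+\rho\sqrt{mT}\big).$$

Choose $n=\lceil C'(mT)^{1/(2s+1)}\rceil$ with $C'$ large. The right side is then at most $c\rho\sqrt n/2$. It follows that $R_T\ge cTn^{1/2-s}/2$, which is the claimed bound. ∎
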